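# A SHORT PROOF OF THE CONVERGENCE RATES IN FUNCTIONAL DATA ANALYSIS FOR RARE EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When each of many objects produces only a few event times, the density behind an object's events can be estimated by pooling the sample and expanding in estimated eigenfunctions. Wu, Müller, and Zhang (2013) introduced such an estimator and gave convergence rates for its scores and, in the supremum norm, for the fitted densities. We give a short, self-contained proof of these rates. One elementary inequality for a ratio of random variables controls the mean, the covariance and the individual scores. The setting is the original one, with truncated Poisson counts of diverging intensity and finitely many components per object. We make explicit three conditions that are implicit there: the eigenvalues involved are simple, the bandwidths make the stated rates tend to zero, and the mean and joint densities remain smooth across the endpoints of the domain. If the last condition is dropped the theorem is false, but the same proof establishes it for a reflected version of the estimator.

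**Key words and phrases:** Cox process, functional principal components, kernel density estimation, ratio estimator, repeated events, uniform convergence.

## 1. Introduction

Samples of short event series arise when the same kind of process is observed many times. Examples are the bids placed in each of a collection of on-line auctions and the recurrences of a symptom in each patient of a trial. A single series is often too short to reveal the density of its event times. Wu, Müller, and Zhang (2013), hereafter WMZ, proposed to treat these densities as random functions, to estimate their mean and covariance from pooled events and pooled pairs of events, and to recover each density from its principal component scores.

Their main theoretical result, Theorem 3, gives convergence rates for the scores and the recovered densities when the counts are truncated Poisson with growing intensity. The original proof uses multinomial moment calculations for the pooling weights and the perturbation argument of Yao, Müller, and Wang (2005). It then handles the random denominator of each score by a second-order Taylor expansion, combined with an explicit normal approximation to the Poisson distribution (Makabe and Morimura (1955)).

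Replicated point processes have since been studied through component models (Gervini (2016)), optimal transport (Panaretos and Zemel (2016); Gajardo and Müller (2022)) and cumulative mass functions (Picard et al. (2024)). Qiu, Dai, and Zhu (2024) fit sparsely observed densities within estimated exponential families. These papers concern other estimators, and we know of no other proof of the theorem of WMZ.

Our proof starts from the observation that every average in the method is a ratio $Y/M$, where $M$ is a random count and, after scaling, $|Y|\le M$. For such a ratio,

$$
\frac YM-\frac{\mathrm EY}{\mathrm EM}=\frac{(Y-\mathrm EY)-(Y/M)(M-\mathrm EM)}{\mathrm EM}. \tag{1.1}
$$

The random denominator appears on the right only in a factor of modulus at most one. Two variances therefore bound the error, and there is no need to study pooling weights, inverse moments or Poisson tails. We apply (1.1) to pooled events, to pooled pairs, and to the events of one object. Under the conditions of Section 4, this yields all three theorems of WMZ without using any of their lemmas.

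The tools are classical, and our contribution is the shorter route. Identity (1.1) is a form of the linearization of a ratio estimator in survey sampling (Cochran (1977)). Bounding a kernel estimator uniformly by Fourier inversion goes back to Parzen (1962) and is also used by WMZ. The passage from covariances to eigenfunctions is known; see Bosq (2000) for the $L^2$ norm, and Yao, Müller, and Wang (2005), Li and Hsing (2010) and Holzmann and Wilk (2026) for the supremum norm. We include a direct proof of it.

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, and Section 5 examines the conditions that we have made explicit. The proofs are in the Appendix.

## 2. Random Density Model for Event Data

The data come from $n$ independent and identically distributed objects. Object $i$ has a random continuous density $f_i$ on $[0,T]$, whose law does not depend on $n$, and a count $N_i\ge1$ that is independent of $f_i$. Given $(f_i,N_i)$, its event times $X_{i1},\dots,X_{iN_i}$ are i.i.d. with density $f_i$. Put

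$$
f_\mu(x)=\mathrm Ef_i(x),\qquad g(x,y)=\mathrm E\{f_i(x)f_i(y)\},\qquad G(x,y)=g(x,y)-f_\mu(x)f_\mu(y),
$$

and suppose that these functions are continuous. Given the counts, one event time has density $p_1=f_\mu$, and a pair of distinct events of the same object has density $p_2=g$.

We identify a kernel with its integral operator on $L^2[0,T]$. Let $\rho_1\ge\rho_2\ge\cdots$ be the positive eigenvalues of $G$, repeated according to multiplicity and followed by zeros if there are finitely many. The orthonormal eigenfunctions $\phi_k=G\phi_k/\rho_k$ of the positive eigenvalues are continuous. The Karhunen–Loève expansion is

$$
f_i=f_\mu+\sum_k\xi_{ik}\phi_k,\qquad \xi_{ik}=\int_0^T(f_i-f_\mu)\phi_k. \tag{2.1}
$$

Throughout, $\|\cdot\|_\infty$ is the supremum norm on $[0,T]$ or $[0,T]^2$, $\|\cdot\|_2$ is the $L^2$ norm, and $(N)_j=N(N-1)\cdots(N-j+1)$. We set $0/0=0$.

## 3. Estimation by Pooling

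### 3.1. Mean and covariance functions

Let $S_1$ be the list of all event times $X_{ij}$, and let $S_2$ be the list of all ordered pairs $(X_{ij},X_{il})$ with $j\ne l$. The list $S_d$ has $M_d=\sum_{i=1}^n(N_i)_d$ entries. With kernels $\kappa_d$ on $\mathbb R^d$ and bandwidths $h_1=h_\mu$, $h_2=h_g$, define

$$
\hat p_d(z)=\frac1{M_dh_d^d}\sum_{X\in S_d}\kappa_d\Big(\frac{z-X}{h_d}\Big),\qquad z\in[0,T]^d,\quad d=1,2. \tag{3.1}
$$

The estimators of WMZ are $\hat f_\mu=\hat p_1$, $\hat g=\hat p_2$ and $\hat G(x,y)=\hat g(x,y)-\hat f_\mu(x)\hat f_\mu(y)$.

### 3.2. Scores and object-specific densities

Define $\hat\rho_k$ and $\hat\phi_k$ from $\hat G$ in the same way as $\rho_k$ and $\phi_k$ from $G$, with $\hat\phi_k=0$ if $\hat\rho_k=0$. As usual, signs are aligned so that $\int\hat\phi_k\phi_k\ge0$. With $K_i$ components, the estimated scores and densities are

$$
\hat\xi_{ik}=\frac1{N_i}\sum_{j=1}^{N_i}\hat\phi_k(X_{ij})-\int_0^T\hat f_\mu\hat\phi_k,\qquad
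\hat f_i=\hat f_\mu+\sum_{k=1}^{K_i}\hat\xi_{ik}\hat\phi_k. \tag{3.2}
$$

## 4. Theoretical Results

Write

$$
r_n=\frac1{\sqrt n\,h_\mu}+\frac1{\sqrt n\,h_g^2}.
$$

The following conditions are numbered to match those of WMZ, with (A0) taking the place of their standing smoothness assumption.

**(A0)** When extended by zero to $\mathbb R$ and $\mathbb R^2$, the functions $f_\mu$ and $g$ are differentiable with Lipschitz gradients.

**(A1)** $P(N_1\ge2)>0$, and $c_d=\mathrm E\{(N_1)_d^2\}/\{\mathrm E(N_1)_d\}^2$ is finite and bounded in $n$ for $d=1,2$.

**(A2)** The kernels are continuous, compactly supported densities with $\kappa_d(-u)=\kappa_d(u)$ and $\kappa_2(u,v)=\kappa_2(v,u)$. Their Fourier transforms $\gamma_d(t)=\int e^{-\mathrm it\cdot u}\kappa_d(u)\,du$ are integrable.

**(A3)** The sequences $nh_\mu^6$ and $nh_g^8$ are bounded, and $r_n\to0$.

**(A4)** The model of Section 2 holds conditionally on a positive random variable $\tau_n$ that is independent of the densities, and $P(N_i=m\mid\tau_n)=\tau_n^m/\{m!\,(e^{\tau_n}-1)\}$ for $m\ge1$.

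**(A5)** $\mathrm E\tau_n^{-1/2}=O(\alpha_n)$, where $\alpha_n\to0$.

**(A6)** The expansion (2.1) of $f_i$ consists of its first $K_i$ terms, where $K_i$ is distributed as a fixed, finite, positive integer-valued random variable $K$. The eigenvalue $\rho_k$ is positive and simple whenever $P(K\ge k)>0$.

Condition (A1) holds for every fixed count distribution with a finite fourth moment and $P(N_1\ge2)>0$. WMZ assume finite moments in their Section 2.2 and impose inverse moment conditions in addition, which we do not need. Continuity in (A2) only selects a version of the kernel, since $\gamma_d$ is integrable.

Three requirements are used by WMZ without being listed: smoothness across the endpoints in (A0), the limit $r_n\to0$ in (A3), and simplicity of the eigenvalues. Section 5 explains their role.

We begin with the pooled estimators, for which the counts may stay bounded.

**Theorem 1.** *Assume* (A0), (A2), (A3), *and either* (A1) *or* (A4)–(A5). *Then*

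$$
\|\hat f_\mu-f_\mu\|_\infty=O_P\Big(\frac1{\sqrt n\,h_\mu}\Big),\qquad
\|\hat g-g\|_\infty=O_P\Big(\frac1{\sqrt n\,h_g^2}\Big), \tag{4.1}
$$

$$
\|\hat G-G\|_\infty=O_P(r_n). \tag{4.2}
$$

The eigenvalues and eigenfunctions inherit the rate of the covariance.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $k$ such that $\rho_k$ is positive and simple,*

$$
|\hat\rho_k-\rho_k|=O_P(r_n),\qquad \|\hat\phi_k-\phi_k\|_\infty=O_P(r_n). \tag{4.3}
$$

*The first bound holds for every $k$.*

The main result concerns an individual object $i$.

**Theorem 3.** *Assume* (A0) *and* (A2)–(A6). *For each fixed $i$, and each $k$ such that $\rho_k$ is positive and simple,*

$$
|\hat\xi_{ik}-\xi_{ik}|=O_P(\alpha_n+r_n), \tag{4.4}
$$

$$
\|\hat f_i-f_i\|_\infty=O_P(\alpha_n+r_n). \tag{4.5}
$$

WMZ state (4.4) and (4.5) on an event $A_\epsilon$ of probability at least $1-\epsilon$, with numerical factors inside the $O_P$ term that do not affect its order. Here $A_\epsilon$ can be the whole sample space. If $K_i$ is instead read as a truncation point in a longer expansion, our proof gives (4.5) with $f_i$ replaced by $f_\mu+\sum_{k\le K_i}\xi_{ik}\phi_k$. It requires no independence between $K_i$ and the data.

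## 5. Discussion and Concluding Remarks

Besides shortening the argument, identity (1.1) avoids two difficulties in the original proof. That proof treats i.i.d. counts as multinomial given their total, which fails in general, for example when the counts are constant. It also assumes that $n/M_2$ has finite expectation, although $M_2=0$ with positive probability under (A4); this is one reason for its exceptional event.

We turn to the three implicit conditions. The proofs of Theorems 1–3 do not depend on this discussion.

*Simple eigenvalues.* If $\rho_k$ is multiple, any orthonormal basis of its eigenspace can be used in (2.1), so the targets $\phi_k$ and $\xi_{ik}$ are not identified. The eigenfunction result of Yao, Müller, and Wang (2005), on which WMZ rely, is likewise restricted to simple eigenvalues.

*Bandwidths.* If $r_n\not\to0$, the bounds (4.2)–(4.5) assert no convergence, and we make no claim about them. In fact (4.2) can then fail. Take $N_i\equiv2$, $h_g=n^{-1/8}$ and $h_\mu=n^{-3}$. A single event makes $\|\hat f_\mu\|_\infty$ at least of order $1/(nh_\mu)=n^2$. Thus $\|\hat G-G\|_\infty$ is at least of order $n^4$, while $r_n$ is of order $n^{5/2}$.

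*Endpoints.* The bias calculation of WMZ expands $f_\mu(x-uh_\mu)$ about every $x\in[0,T]$, and so uses smoothness across $0$ and $T$. Smoothness on $[0,T]$ alone is not enough. Let $T=1$, $\phi(x)=\sqrt2\sin2\pi x$, and $f_i=1\pm\phi/2$ with equal probabilities. Take $\kappa_2(u,v)=\kappa_1(u)\kappa_1(v)$ and $K=1$, and assume (A2)–(A5). Then $f_\mu=1$ and $G(x,y)=\phi(x)\phi(y)/4$.

By Lemma A.2 below, which does not use (A0), $\hat f_\mu$ and $\hat g$ are uniformly within $o_P(1)$ of the kernel-smoothed versions of $f_\mu$ and $g$. These smoothed functions are bounded. They converge to $f_\mu$ and $g$ in the interior, and to $1/2$ at $x=0$ for $0<y<1$. Hence, in probability, $\hat f_\mu(0)\to1/2$, $\|\hat G-G\|_2\to0$ and $\|\hat G(0,\cdot)\|_2\to0$. Weyl's inequality gives $\hat\rho_1\to1/4$, so $\hat\phi_1=\hat G\hat\phi_1/\hat\rho_1$ satisfies $\|\hat\phi_1\|_\infty=O_P(1)$ and $\hat\phi_1(0)=o_P(1)$. It follows that $\hat\xi_{i1}=O_P(1)$ and $\hat f_i(0)\to1/2$ in probability, whereas $f_i(0)=1$. Both (4.1) and (4.5) fail.

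The remedy is the reflection of Hestenes (1941), which Mynbaev and Martins-Filho (2019) applied to density estimation. With $\delta_x$ the unit mass at $x$, put

$$
\nu_x=\delta_x+3\delta_{-x}-\delta_{-x/2}+3\delta_{2T-x}-\delta_{(3T-x)/2},\qquad \nu_{(x,y)}=\nu_x\otimes\nu_y.
$$

**Corollary 1.** *Replace each summand of* (3.1) *by $\int\kappa_d\{(z-w)/h_d\}\,\nu_X(dw)$. Then Theorems 1–3 hold with* (A0) *replaced by the assumption that $f_\mu$ and $g$ are twice continuously differentiable on $[0,T]$ and $[0,T]^2$.*

## Appendix: Auxiliary Results and Proofs

Besides Fourier inversion and the spectral theorem, we use Weyl's inequality, a consequence of the min–max principle (Lax (2002, Chapter 28)). It states that, for compact self-adjoint operators $A$ and $B$ on a Hilbert space, $|\lambda_k(A)-\lambda_k(B)|\le\|A-B\|_{\mathrm{op}}$. Here $\lambda_k$ is the $k$th largest positive eigenvalue counted with multiplicity, or zero if there are fewer than $k$.

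For a real or complex random variable $Y$, write $\operatorname{sd}(Y)=(\mathrm E|Y-\mathrm EY|^2)^{1/2}$.

**Lemma A.1.** *If $|Y|\le M$ and $0<\mathrm EM^2<\infty$, then*

$$
\mathrm E\Big|\frac YM-\frac{\mathrm EY}{\mathrm EM}\Big|\le\frac{\operatorname{sd}(Y)+\operatorname{sd}(M)}{\mathrm EM}.
$$

**Proof.** We have $(Y/M)M=Y$, also when $M=0$, so (1.1) holds. Take absolute values and expectations in (1.1), using $|Y/M|\le1$. ∎

**Lemma A.2.** *Assume* (A2) *and $c_d<\infty$. Write $h=h_d$ and $\bar p_d(z)=\int\kappa_d(u)p_d(z-hu)\,du$, with $p_d$ extended by zero. Then*

$$
\mathrm E\|\hat p_d-\bar p_d\|_\infty\le\frac{2}{(2\pi h)^d}\sqrt{\frac{c_d}{n}}\int|\gamma_d(t)|\,dt .
$$

**Proof.** For $t\in\mathbb R^d$ let

$$
Y(t)=\sum_{X\in S_d}e^{-\mathrm it\cdot X/h},\qquad \theta(t)=\int e^{-\mathrm it\cdot x/h}p_d(x)\,dx .
$$

Given the counts, every entry of $S_d$ has density $p_d$, so $\mathrm EY(t)=\theta(t)\,\mathrm EM_d$. Both $Y(t)$ and $M_d$ are sums of $n$ i.i.d. terms, one for each object, and the $i$th term has modulus at most $(N_i)_d$. Their standard deviations are therefore at most $[n\mathrm E\{(N_1)_d^2\}]^{1/2}$, while $\mathrm EM_d=n\mathrm E(N_1)_d$. Lemma A.1 gives

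$$
\mathrm E|Y(t)/M_d-\theta(t)|\le2\sqrt{c_d/n}.
$$

By Fourier inversion of $\kappa_d$,

$$
\hat p_d(z)-\bar p_d(z)=\frac1{(2\pi h)^d}\int\gamma_d(t)\,e^{\mathrm it\cdot z/h}\Big\{\frac{Y(t)}{M_d}-\theta(t)\Big\}\,dt .
$$

The modulus of the integrand does not depend on $z$. Integrating it and taking expectations proves the lemma. ∎

**Proof of Theorem 1.** By (A0), $|p_d(z-hu)-p_d(z)+hu\cdot\nabla p_d(z)|\le Ch^2|u|^2$. The linear term integrates to zero against $\kappa_d$, so (A3) gives

$$
\|\bar p_d-p_d\|_\infty=O(h_d^2)=O(n^{-1/2}h_d^{-d}).
$$

Under (A1), Lemma A.2 and Markov's inequality now yield (4.1).

Under (A4)–(A5), condition on $\tau_n=\tau$. The count $N=N_i$ has the factorial moments

$$
\mathrm E(N)_j=\tau^j/q,\qquad j\ge1,\quad q=1-e^{-\tau}<1. \tag{A.1}
$$

Since $N^2=(N)_2+N$ and $(N)_2^2=(N)_4+4(N)_3+2(N)_2$, for $\tau\ge1$ we have

$$
c_1=q(1+\tau^{-1})\le2,\qquad c_2=q(1+4\tau^{-1}+2\tau^{-2})\le7 .
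$$

Thus Lemma A.2 applies conditionally, uniformly in $\tau\ge1$. As $P(\tau_n<1)\le\mathrm E\tau_n^{-1/2}\to0$, (4.1) follows again.

Finally,

$$
\|\hat G-G\|_\infty\le\|\hat g-g\|_\infty+(\|\hat f_\mu\|_\infty+\|f_\mu\|_\infty)\|\hat f_\mu-f_\mu\|_\infty,
$$

and $\|\hat f_\mu\|_\infty=O_P(1)$ because $r_n\to0$. This proves (4.2). ∎

**Proof of Theorem 2.** The kernel $\hat G$ is continuous and symmetric. Let $\Delta=\|\hat G-G\|_\infty$. Then $\|\hat G-G\|_{\mathrm{op}}\le T\Delta$, and Weyl's inequality gives $|\hat\rho_k-\rho_k|\le T\Delta$ for every $k$.

Now let $\rho_k$ be positive and simple, and drop the index $k$. The distance $\eta$ from $\rho$ to the rest of the spectrum of $G$ is positive. With probability tending to one, $T\Delta\le\rho/2$ and hence $\hat\rho\ge\rho/2$; we work on this event. Write $\hat\phi=a\phi+u$ with $u\perp\phi$ and $0\le a\le1$. Then

$$
\eta\|u\|_2\le\|(G-\rho)\hat\phi\|_2=\|(G-\hat G)\hat\phi+(\hat\rho-\rho)\hat\phi\|_2\le2T\Delta,
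$$

and so

$$
\|\hat\phi-\phi\|_2^2=2(1-a)\le2(1-a^2)=2\|u\|_2^2\le8T^2\Delta^2/\eta^2 .
$$

The two eigenvalue equations give

$$
\hat\rho(\hat\phi-\phi)=(\hat G-G)\hat\phi+G(\hat\phi-\phi)-(\hat\rho-\rho)\phi .
$$

Every continuous kernel $H$ satisfies $\|H\psi\|_\infty\le\sqrt T\|H\|_\infty\|\psi\|_2$. Each term on the right therefore has supremum norm at most a nonrandom constant times $\Delta$. Divide by $\hat\rho\ge\rho/2$ and apply (4.2). ∎

**Proof of Theorem 3.** Write $P_i\psi=N_i^{-1}\sum_{j}\psi(X_{ij})$. By (2.1) and (3.2),

$$
\hat\xi_{ik}-\xi_{ik}=\Big(P_i\phi_k-\int f_i\phi_k\Big)+P_i(\hat\phi_k-\phi_k)-\int(\hat f_\mu\hat\phi_k-f_\mu\phi_k). \tag{A.2}
$$

The last two terms are $O_P(r_n)$ by (4.1) and (4.3).

For the first term, condition on $f_i$ and $\tau_n=\tau$, and write $N=N_i$. For a real function $\psi$ with $|\psi|\le1$, put $Y=\sum_j\psi(X_{ij})$ and $\theta=\int f_i\psi$, so that $\mathrm EY=\theta\,\mathrm EN$. By (A.1), $\mathrm E(N)_2\le(\mathrm EN)^2$ and $\mathrm EN\ge\tau$. Hence

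$$
\mathrm EY^2\le\theta^2\,\mathrm E(N)_2+\mathrm EN\le(\mathrm EY)^2+\mathrm EN .
$$

Thus $\operatorname{var}(Y)\le\mathrm EN$, and the case $\psi\equiv1$ gives $\operatorname{var}(N)\le\mathrm EN$. By Lemma A.1,

$$
\mathrm E|P_i\psi-\theta|\le2(\mathrm EN)^{-1/2}\le2\tau^{-1/2}.
$$

Take $\psi=\phi_k/\|\phi_k\|_\infty$ and remove the conditioning. The first term of (A.2) has mean absolute value at most $2\|\phi_k\|_\infty\mathrm E\tau_n^{-1/2}=O(\alpha_n)$. This proves (4.4).

Given $\epsilon>0$, let $L$ be the least positive integer with $P(K>L)<\epsilon$. By (A6), $\rho_1,\dots,\rho_L$ are positive and simple, and on the event $\{K_i\le L\}$,

$$
\|\hat f_i-f_i\|_\infty\le\|\hat f_\mu-f_\mu\|_\infty+\sum_{k=1}^L\Big\{|\hat\xi_{ik}-\xi_{ik}|\,\|\hat\phi_k\|_\infty+|\xi_{ik}|\,\|\hat\phi_k-\phi_k\|_\infty\Big\}.
$$

Here $|\xi_{ik}|\le2\|\phi_k\|_\infty$ and $\|\hat\phi_k\|_\infty=O_P(1)$. By (4.1), (4.3) and (4.4), the right side is $O_P(\alpha_n+r_n)$. Since $\epsilon$ is arbitrary, (4.5) follows. ∎

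**Proof of Corollary 1.** If $X$ has density $p$ on $[0,T]$, then the signed measure $\mathrm E\nu_X$ has a density $\tilde p$ that equals $p$ on $[0,T]$ and satisfies

$$
\tilde p(-s)=3p(s)-2p(2s),\qquad \tilde p(T+s)=3p(T-s)-2p(T-2s),\qquad 0<s<T/2 .
$$

Values and first derivatives match at $0$ and $T$. For pairs, the same extension acts in each variable. Thus on $(-T/2,3T/2)^d$ the extension $\tilde p_d$ is continuously differentiable with piecewise bounded second derivatives, and so has a Lipschitz gradient. For small $h_d$, the bias bound in the proof of Theorem 1 therefore applies to $\tilde p_d$.

In Lemma A.2, replace $e^{-\mathrm it\cdot X/h}$ by $9^{-d}\int e^{-\mathrm it\cdot w/h}\nu_X(dw)$, which again has modulus at most one. This gives the lemma for the modified estimator, with $\tilde p_d$ in place of $p_d$ and an extra factor $9^d$. Theorem 1 follows. The modified $\hat G$ is still continuous and symmetric, so the proofs of Theorems 2 and 3 are unchanged. ∎
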